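# The Degree of the Polynomial in Consistent Query Answering for Atoms with Simple Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean conjunctive query $Q$, the problem CERTAINTY($Q$) asks whether $Q$ holds in every repair of a database of $N$ facts that may violate its primary keys. We consider queries without self-joins, constants or repeated variables in an atom, where every key is one attribute or all attributes. Koutris and Suciu showed that each such problem is in PTIME or coNP-complete. We study how large the polynomial must be.

We define a computable parameter, the *choice width* $w$. Under the Strong Exponential Time Hypothesis (SETH), the degree is at least $w$. On the tractable side of the dichotomy it is at most $w+p$, where $p$ is the exponent of finding the facts that contribute to an answer in a *consistent* database. For acyclic queries $p=1$, and under SETH the degree is exactly $\max(1,w)$ unless the query contains a pattern that we call a relay. We derive a trichotomy: an acyclic query is solvable in near-linear time, or is in PTIME but needs essentially quadratic time under the Hitting Set Conjecture, or is coNP-complete. All strongly connected queries, acyclic or not, are solvable in near-linear time.

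## 1 Introduction

A database assembled from several sources often contains different facts with the same primary key. *Consistent query answering* [4] gives queries a meaning on such data without cleaning it first. A *repair* keeps exactly one fact for each key value. A Boolean query $Q$ is *certain* if it holds in every repair, and CERTAINTY($Q$) is the problem of deciding this for a given database.

For conjunctive queries without self-joins, the border of polynomial time is known. Koutris and Suciu [15] proved a dichotomy into PTIME and coNP-complete for simple keys, and Koutris and Wijsen [16] extended it to all primary keys. However, the tractable side contains very different problems. Consider the following queries, with keys underlined:

$$
\begin{aligned}
Q_0&=T_1(\underline u,y_1),\ T_2(\underline u,y_2),\ U(\underline{u,y_1,y_2})\\
P_k&=T_1(\underline u,y_1),\ U_1(\underline{u,y_1,s}),\ \dots,\ T_k(\underline u,y_k),\ U_k(\underline{u,y_k,s})\\
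C_k&=R_1(\underline{x_1},x_2),\ R_2(\underline{x_2},x_3),\ \dots,\ R_k(\underline{x_k},x_1).
\end{aligned}
$$

All of them take near-linear time on consistent data, and certainty is in PTIME for all of them. We will see that certainty takes near-linear time for $Q_0$ and $C_k$, although $C_k$ has no first-order rewriting. The query $P_k$ is acyclic and has such a rewriting, yet it needs time $N^{k-o(1)}$ under SETH. This leads to the following question.

**Question.** *If CERTAINTY($Q$) is in PTIME, how much harder is it than evaluating $Q$ on consistent data? When can it be solved in near-linear time?*

The general algorithms in [11, 15, 16] come with exponents that grow with the size of the query. Fan, Koutris, Ouyang and Wijsen [10] gave a sufficient condition for linear time on acyclic queries. It already fails for $Q_0$.

We address the question for the class of [15]. A *simple-key query* is a Boolean conjunctive query without self-joins, constants or repeated variables in an atom, in which each key consists of one attribute or of all attributes. The queries on the tractable side of the dichotomy are called *splittable*. To *purify* a consistent instance is to find the facts that occur in some answer. Our main result is the following.

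**Theorem 1.1.** *Every splittable simple-key query $Q$ has a computable choice width $w=w(Q)\ge0$ with these properties.*

1. *If consistent instances can be purified in time $\tilde O(N^p)$, where $p\ge1$, then CERTAINTY($Q$) can be solved in time $\tilde O(N^{w+p})$.*
2. *If $w>1$ and SETH holds, then CERTAINTY($Q$) cannot be solved in time $O(N^{w-\varepsilon})$ for any $\varepsilon>0$.*

Thus inconsistency costs at most a factor $\tilde O(N^w)$ over purification, and time $N^{w-o(1)}$ is necessary under SETH. One may take $p$ to be the submodular width of $Q$ [2]. In particular $p=1$ for acyclic queries [21], so their exponent is located to within one.

Informally, the choice width measures how many decisions of a repair can be examined by one existential witness while every relation stays small. A second pattern, the *relay*, lets a decision of the repair alternate with a large existential choice. The two notions together characterize near-linear time for acyclic queries.

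**Theorem 1.2.** *Let $Q$ be an acyclic simple-key query.*

1. *If $Q$ is splittable, $w(Q)\le1$ and $Q$ has no relay, then CERTAINTY($Q$) can be solved in time $\tilde O(N)$.*
2. *If $Q$ is any other splittable query, then CERTAINTY($Q$) is in PTIME, but under the Hitting Set Conjecture it cannot be solved in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*
3. *If $Q$ is not splittable, then CERTAINTY($Q$) is coNP-complete [15].*

*Moreover, if $Q$ is splittable and has no relay, then under SETH its optimal exponent is exactly the integer $\max(1,w(Q))$.*

Sections 2 and 3 give the definitions. Section 4 shows that the or-set representation of [15] can be computed, in factorized form, in near-linear time. This settles all strongly connected queries. Section 5 presents the general algorithm and Section 6 the lower bounds. Appendix A shows that, under SETH, the gap in Theorem 1.2 disappears when composite keys are allowed.

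## 2 Preliminaries

The query is fixed and $N$ is the number of facts. The notation $\tilde O$ hides polylogarithmic factors and constants that depend on the query. All our algorithms are deterministic. As in [15], a relation may be declared *consistent*, written $R^c$, and then it satisfies its key in every input. Unary atoms count as all-key. A query is *acyclic* if it has a join tree, that is, a tree on its atoms in which the atoms containing any given variable form a subtree.

We use three standard facts. In the first two, all relations have size $O(N)$.

- **(F1)** In an acyclic join, one can count in time $\tilde O(N)$ the solutions that extend each tuple of each relation (the algorithm of [21] with counters).
- **(F2)** A join with a fractional edge cover of weight $w$ has $O(N^w)$ solutions, which can be listed in time $\tilde O(N^w+N)$ [5, 18].
- **(F3)** If a family of subtrees of a tree has no $k+1$ pairwise disjoint members, then some $k$ nodes meet all its members.

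SETH [14] implies that satisfiability of CNF formulas with $n$ variables and $M$ clauses cannot be decided in time $2^{(1-\varepsilon)n}M^{O(1)}$ for any $\varepsilon>0$.

In the *Hitting Set* problem we are given two lists of $n$ subsets of a universe of size $c\log n$. We ask whether some set of the first list meets every set of the second. The Hitting Set Conjecture states that no $\varepsilon>0$ permits time $O(n^{2-\varepsilon})$ for all $c$. It implies the same statement for *Orthogonal Vectors*, which asks for two disjoint sets, one from each list [1].

### 2.1 The Query Graph

The vertex set $V$ of the *query graph* $G$ consists of the variables and the atoms of $Q$. Each atom has an arc to each of its variables. If the atom $R$ has the simple key $x$, there is also an arc $(x,R)$. This is a *choice arc* unless $R$ is declared consistent. All other arcs are *plain*. The tail of a choice arc $e$ is its *gate* $g(e)$. Note that a choice arc is the only arc into its head, and that its reverse is a plain arc.

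The words *connected* and *adjacent* ignore directions, while paths are directed. For $U\subseteq V$, let $U^+$ be the set of vertices reachable from $U$, including $U$. Let $\partial U$ be the set of vertices outside $U$ that are adjacent to $U$. An arc *enters* $U$ if its head is in $U$ and its tail is not. It *touches* $U$ if it has an end in $U$. Two vertex sets *touch* if they intersect or are adjacent. We abbreviate strongly connected component by SCC.

For a choice arc $e$, let $e^+$ be the set reachable from $g(e)$ in $G-e$. Let $A(e)$ be the connected component of $G-e^+$ that contains the head of $e$. Then

$$\partial A(e)\subseteq e^+,\qquad\text{and $e$ is the only arc that enters }A(e).$$

We say that $e$ *attacks* $f$ if $g(f)\in A(e)$. The query is *splittable* if any two choice arcs that attack each other lie in the same SCC. This is the condition of [15] in our notation.

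### 2.2 The Instance Graph

The *values* of a variable are the constants that occur in its positions, renamed so that different variables share no value. The values of an atom are its facts. The *instance graph* has a *link* from each fact to each of its constants, and from the value of a simple key to each fact with that key. So each link lies over an arc of $G$.

For an arc $(u,v)$ and a value $a$ of $u$, the links from $a$ to values of $v$ form a *block*. Blocks of plain arcs have at most one link. A set of links is *consistent* if it has at most one link in each block, and a *repair* has exactly one link in each nonempty block. An *answer* assigns a value $t[v]$ to each vertex so that $(t[u],t[v])$ is a link for every arc $(u,v)$. The query is certain if and only if every repair contains an answer.

We first delete every value from which a value with an empty block can be reached. This takes near-linear time and leaves the blocks of all other values intact. It preserves certainty, because a repair can direct the deleted values along shortest paths to empty blocks, and then no answer uses them. *From now on there are no empty blocks.*

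### 2.3 Frugal Repairs

Answers and repairs are defined in the same way for any set $E$ of arcs. A partial assignment $\gamma$ is *certain for $E$* if every repair of $E$ contains an answer that extends $\gamma$. The next lemma is a version of [16, Lemma 4.4]. We include its proof, which uses repairs with an inclusion-minimal set of answers.

**Lemma 2.1.** *Let $X\subseteq U\subseteq V$. Let $E$ contain all arcs that touch $U$, and let $\gamma$ assign values to the ends of $E$ outside $U$. Suppose that $A(e)\subseteq U\setminus X$ for every $e\in E$ that has a block with at least two links. If $\gamma$ is certain for $E$, then so is some extension of $\gamma$ to $X$.*

*Proof.* For a repair $r$, let $P(r)$ be the projection on $X$ of its answers that extend $\gamma$. It suffices to show that if $P(r)$ is inclusion-minimal, then $P(r)\subseteq P(s)$ for every repair $s$.

Take a counterexample with $|r\cap s|$ maximum. Some answer $t$ of $r$ has $t[X]\notin P(s)$, so $t$ uses a link outside $s$, say over the arc $e$. Obtain $r'$ from $r$ by replacing this link with the link of $s$ in the same block.

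Let $t'$ be an answer of $r'$ that extends $\gamma$ and uses the new link. Then $t$ and $t'$ agree on $g(e)$ and outside $U$. By induction on the distance from $g(e)$ in $G-e$, they also agree on $e^+\cap U$. Hence they agree on $\partial A(e)$. The assignment that equals $t$ on $A(e)$ and $t'$ elsewhere is therefore an answer of $r$, with projection $t'[X]$.

So $P(r')\subseteq P(r)$, and equality holds by minimality. This contradicts the choice of $r$ and $s$. ∎

## 3 The Classification Theorem

**Definition 3.1.** A nonempty connected set of vertices is *free* if no arc enters it. It is a *carrier* if exactly one arc enters it and that arc is a choice arc. The gate of this arc is the gate $g(Y)$ of the carrier $Y$.

A free set can hold a value that the query is free to pick. A carrier can hold a value that the repair picks at the entering arc.

**Definition 3.2 (Choice width).** A *fan* consists of a free set $K$ and carriers $Y_1,\dots,Y_m$ such that, for every $i$:

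- $Y_i$ intersects $K$;
- $g(Y_i)\notin K$, and $g(Y_i)\in Y_j$ only if $j<i$.

Its *weight* is the maximum of $\sum_i\lambda_i$ subject to $\lambda_i\ge0$ and $\sum_{i:\,v\in Y_i}\lambda_i\le1$ for all $v\in V$. The *choice width* $w(Q)$ is the largest weight of a fan. A fan with $m=0$ has weight zero.

**Definition 3.3 (Relay).** A *relay* $(K,A,Y)$ consists of a free set $K$ and two carriers $A,Y$ with

$$g(A)\in K,\qquad A\cap Y\ne\emptyset,\qquad K\cap Y=\emptyset,\qquad g(Y)\notin K\cup A.$$

Both notions can be computed from $Q$ by enumerating vertex sets and solving linear programs.

Suppose that $Q$ is acyclic. If a free set or a carrier contains a variable, it contains all atoms with that variable. Since it is connected, its atoms form a subtree of the join tree. Two such sets intersect exactly when these subtrees do. By (F3), $w(Q)$ is then an integer, namely the largest number of pairwise disjoint carriers in a fan.

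We can now state the result from which Theorems 1.1 and 1.2 follow.

**Theorem 3.4.** *Let $Q$ be a splittable simple-key query of choice width $w$.*

1. *If consistent instances can be purified in time $\tilde O(N^p)$, where $p\ge1$, then CERTAINTY($Q$) can be solved in time $\tilde O(N^{w+p})$.*
2. *If $Q$ is acyclic and has no relay, it can be solved in time $\tilde O(N^{\max(1,w)})$.*
3. *If $w>1$, then time $O(N^{w-\varepsilon})$ for some $\varepsilon>0$ refutes SETH.*
4. *If $Q$ has a relay, or a fan with two disjoint carriers, then time $O(N^{2-\varepsilon})$ for some $\varepsilon>0$ refutes the Hitting Set Conjecture.*

**Example 3.5.** The queries $Q_0$ and $P_k$ have only one gate, so they have no relay. In $Q_0$ the only free set that avoids $u$ is $\{U\}$, so $w(Q_0)=1$. In $P_k$ the free set $\{s,U_1,\dots,U_k\}$ and the carriers $\{T_i,y_i,U_i\}$ form a fan. There are only $k$ choice arcs, so $w(P_k)=k$.

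Next, consider the acyclic and splittable query

$$H=T(\underline u,y),\ R(\underline x,u,s),\ S^c(\underline x,u),\ U(\underline{u,y,s}).$$

The only free set that avoids both gates is $\{U\}$, so $w(H)=1$. However, $(\{x,R,S\},\{R,s,U\},\{T,y,U\})$ is a relay. Under the two hypotheses, the exponent of $P_k$ is therefore $w$ and that of $H$ is $w+1$. Both bounds of Theorem 1.1 are attained.

## 4 Strongly Connected Graphs

Let $S$ be an SCC of $G$ with $k\ge2$ vertices. In this section, links, repairs and answers refer only to the arcs inside $S$. Koutris and Suciu showed that the inclusion-minimal answer sets are obtained by picking one answer from each of several disjoint *or-sets*. These can have $N^{\Omega(k)}$ elements, so we represent them implicitly.

A *piece* is a subgraph of the instance graph in which one variable, its *root*, has a single value, no block is empty, and every repair contains an answer.

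**Theorem 4.1.** *There are value-disjoint subgraphs of the instance graph, whose sets of answers we call or-sets, with the following properties.*

1. *Every repair contains an answer from each or-set. Any selection of one answer from each or-set is the set of all answers of some repair.*
2. *Each of these subgraphs contains a family of pieces such that each of its answers lies in a piece. The pieces fall into $O(1)$ types. Pieces of the same type have the same root and share no value.*

*The subgraphs and the pieces can be computed in time $\tilde O(N)$.*

**Corollary 4.2.** *If the graph of a simple-key query is strongly connected, then CERTAINTY($Q$) can be solved in time $\tilde O(N)$.*

Indeed, such a query is certain if and only if there is at least one or-set.

### 4.1 Knots

A *knot* is a consistent, strongly connected subgraph of the instance graph that contains two values of the same vertex. For example, every simple cycle of length greater than $k$ is a knot. We call such cycles *long*.

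**Lemma 4.3.** *The sink SCCs of the instance graph that contain no knot satisfy Theorem 4.1(1).*

*Proof.* Let $C$ be such an SCC. Restrict a repair to $C$ and take a sink SCC of the result. It contains a value of every vertex of $S$, and it is not a knot. So it is an answer.

For the second claim, choose a *seed* in every sink SCC: a knot if there is one, and the selected answer otherwise. Keep the links of the seeds. At every other value keep a link on a shortest path to a seed, and complete this to a repair. The values of an answer are closed under the links of the repair, so every answer contains a whole seed. It cannot contain a knot, so it is one of the selected answers. ∎

### 4.2 Finding Knots and Pieces

Fix a sink SCC $C$ and a depth-first search tree of $C$, started at a value of a variable. A link is *local* if its ends are at distance at most $k^2$ in the undirected tree. Let $L=13k^4$.

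**Lemma 4.4.**

1. *If $C$ has no long cycle, then every link is local and lies on a cycle of length at most $k$.*
2. *If every link has these two properties and $C$ has a knot, then it has a knot with at most $L$ values.*

*Proof.* (1) Every link lies on a simple cycle, which has length at most $k$. Let $(a,b)$ be a link, and let $z$ be the lowest common ancestor of $a$ and $b$. We claim that $\mathrm{depth}(a)-\mathrm{depth}(z)<k$.

This is clear if $z\in\{a,b\}$. Otherwise $b$ was already finished when the search left $z$ towards $a$. At that moment, links from finished values led only to finished values or to ancestors of $z$, including $z$. So some path from $b$ reaches such an ancestor through finished values only. Together with the tree path down to $a$ and the link $(a,b)$, it forms a simple cycle. This proves the claim.

Hence no link decreases the depth by more than $k-1$. Since $b$ returns to $a$ in at most $k-1$ steps, $\mathrm{depth}(b)-\mathrm{depth}(a)\le(k-1)^2$. The tree distance is at most $2(k-1)+(k-1)^2<k^2$.

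(2) Suppose first that there is no long cycle. Build the knot from a single value by adding directed ears. Each ear lies on a simple cycle, so it adds fewer than $k$ values. At the first repetition of a vertex we have a knot with at most $2k$ values.

Otherwise let $Z$ be a shortest long cycle, of length $m$. Consider a path of length $\ell$ between distinct values $a,b$ of $Z$ whose interior avoids $Z$. With the part of $Z$ from $b$ to $a$, it forms a cycle of length at most $k$ or at least $m$. So the undirected distance between $a$ and $b$ along $Z$ is at most $\max(k,\ell)$. Splitting a path at its visits to $Z$, we see that *any* path of length $\ell$ between values of $Z$ joins values at distance at most $k\ell$ along $Z$.

Cut $Z$ at three values into three segments of length at least $\lfloor m/3\rfloor$. Let $c$ be the median of these three values in the tree. Replacing the links of a segment by tree paths gives a walk through $c$. So each segment contains a value at tree distance at most $k^2$ from $c$.

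Every tree link can be reversed by a path shorter than $k$. Hence any two of the three values just found are joined by a path of length at most $2k^3$, and are at distance at most $2k^4$ along $Z$. A part of $Z$ of length at most $4k^4$ therefore meets all three segments. It must contain two of the cut points, so $\lfloor m/3\rfloor\le4k^4$ and $m\le L$. ∎

*Proof of Theorem 4.1.* We treat each sink SCC $C$ separately. If some link is not local, then $C$ has a knot and we discard it.

Otherwise, let $C_h$ be the subgraph induced by $h$ and its descendants fewer than $Lk^2$ levels below $h$. Distinct values whose depths agree modulo $Lk^2$ have disjoint subgraphs $C_h$. So these subgraphs have linear total size.

Every strongly connected subgraph with at most $L$ values lies in $C_h$, where $h$ is its first discovered value. Indeed, all its values are descendants of $h$, and its links are local. Two breadth-first searches in each $C_h$, from and to $h$, therefore decide whether every link lies on a cycle of length at most $k$. If not, we discard $C$.

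It remains to look for knots with at most $L$ values. A *pattern* is a strongly connected digraph $H$ with at most $L$ vertices, together with a homomorphism $\pi$ to $G[S]$ that is injective on the out-neighbours of each vertex. A *colouring* gives each value of a vertex $v$ a colour in $\pi^{-1}(v)$, or no colour. For a coloured value $h$, its *core* is the largest set of coloured values of $C_h$ such that:

- no value other than $h$ has the colour of $h$;
- for every arc $(i,j)$ of $H$, each value of colour $i$ has a link to a value of colour $j$ in the set.

The core can be found in time linear in the size of $C_h$ by repeated deletion.

Suppose that the core is nonempty. Choose one such link for every value and every arc leaving its colour. The chosen links are consistent, and every value reaches $h$ along them. The part reachable from $h$ is thus strongly connected and contains all colours. If $\pi$ is not injective, it is a knot.

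Conversely, a knot with at most $L$ values is itself a pattern with non-injective $\pi$. If each of its values is coloured by itself, then the knot lies in the core of its first discovered value. There are $O(1)$ patterns. By perfect hashing, $O(log N)$ colourings per pattern realize every colouring of every set of at most $L$ values [3]. So we can decide in near-linear time whether $C$ has a knot.

Finally, suppose that $C$ has no knot. Take $H=G[S]$ and let $\pi$ be the identity. The pieces are the subgraphs induced by the nonempty cores of the values $h$ of variables. In any repair of such a subgraph, the part reachable from $h$ is strongly connected and is not a knot, so it is an answer.

Every answer of $C$ lies in the core of its first discovered value. This value belongs to a variable, since a fact is discovered after its key. The type of a piece consists of the variable of $h$ and the depth of $h$ modulo $Lk^2$. ∎

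We will use one further property. Fix a spanning out-tree of $S$ from the root of a piece. *The answers of the piece are exactly the assignments that satisfy the tree arcs within the piece.* Indeed, such an assignment extends to a repair of the piece, and the answer in that repair must coincide with it.

## 5 The Algorithm

In this section $Q$ is splittable, and we prove parts (1) and (2) of Theorem 3.4. We first decompose the query into alternating existential and universal layers. We then bound the number of relevant assignments at the border of each layer, and evaluate the layers from the inside out.

### 5.1 Pivots and Branches

An SCC $S$ is *active* if it contains a choice arc. Let $A(S)$ be the union of the sets $A(e)$ over its choice arcs. For distinct active SCCs, write $S'\prec S$ if $A(S)$ intersects $S'$.

**Lemma 5.1.** *The relation $\prec$ is a strict partial order. If $S'\prec S$, then $S'\cup A(S')\subseteq A(S)$. If $S$ and $S'$ are incomparable, then $A(S)$ and $A(S')$ do not touch.*

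*Proof.* We start with an observation. Let $e,f$ be choice arcs with $g(e)\notin A(f)$ and $g(f)\notin e^+$. A path from $g(e)$ can enter $A(f)$ only through $f$. So the connected set $A(f)\cup\{g(f)\}$ avoids $e^+$. If it touches $A(e)$, it is contained in $A(e)$.

Suppose that $A(e)$ intersects $S'$ for some $e$ in $S$. Then $S'\subseteq A(e)$, because only $e$ enters $A(e)$. So $e$ attacks every choice arc $f$ of $S'$, and by splittability no such $f$ attacks $e$. This excludes $S\prec S'$, and the observation gives $A(f)\subseteq A(e)$. Transitivity follows.

Now suppose that $A(e)$ and $A(f)$ touch and that neither arc attacks the other. The observation forces $g(f)\in e^+$ and, symmetrically, $g(e)\in f^+$. So $e$ and $f$ lie in the same SCC. ∎

We define *regions* recursively, starting with the region $V$. The *pivots* of a region $K$ are the $\prec$-maximal active SCCs inside $K$. Let $X(K)$ be $K$ minus the sets $A(S)$ of its pivots. For a pivot $S$, put

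$$Z(S)=S\cup(S^+\cap A(S)),\qquad B(S)=(S\cup\partial A(S))\setminus A(S).$$

Both sets lie in $S^+$. The *branches* of $S$ are the connected components of $A(S)\setminus S^+$, and every branch is again a region. Note that $\partial K'\subseteq Z(S)\cup B(S)$ for a branch $K'$ of $S$.

**Lemma 5.2.** *No arc enters a region $K$. If a choice arc $e$ touches $K$, then $e$ lies inside $K$ and $A(e)\subseteq K$.*

*Proof.* This is clear for $V$, so let $K$ be a branch of $S$. An arc entering $K$ cannot start in $S^+$ or in another branch. It cannot start outside $A(S)\cup S$ either, since only arcs of $S$ enter $A(S)$.

Both $e$ and its reverse are arcs, so $e$ lies inside $K$. Its SCC is below $S$, which gives $A(e)\subseteq A(S)\setminus S$. Since $g(e)\notin S^+$, no path from $S$ enters $A(e)$. So $A(e)$ lies in the same branch as $g(e)$. ∎

In particular, branches are free sets. The sets $Z(S)$ of all pivots are pairwise disjoint, and every choice arc lies inside one of them. For a pivot $S$ of $K$, Lemma 5.1 gives $B(S)\subseteq X(K)\cup\partial K$.

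### 5.2 The Recursion

Let $E(K)$ be the set of arcs that touch the region $K$. For a pivot $S$, let $E(S)$ consist of the arcs inside $S$ and the arcs that touch $A(S)$. The pivots of $K$ have pairwise disjoint sets $E(S)\subseteq E(K)$. We call the other arcs of $E(K)$ *loose*. They are plain, and their ends lie in $X(K)\cup\partial K$.

Every vertex of $Z(S)$ is reachable from $S$ within $Z(S)$. Fix an out-forest that reaches $Z(S)\setminus S$ from $S$. An *option* of an or-set $O$ of $S$ is an assignment on $Z(S)$ that extends an answer in $O$ and satisfies the forest arcs. Options of a piece are defined in the same way. Every answer in $O$ extends to an option, since no block is empty.

The *check arcs* are the arcs of $E(S)$ that are not inside $S$, are not in the forest, and touch no branch. They lead from $Z(S)$ to $Z(S)\cup B(S)$. They are plain, because a choice arc is the only arc into its head and would have to be in the forest.

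Let $\gamma$ be an assignment on $B(S)$. The pair $(O,\gamma)$ is *good* if for every option $o$ of $O$:

- $o$ agrees with $\gamma$ on $S\cap B(S)$;
- $o\cup\gamma$ satisfies the check arcs;
- $(o\cup\gamma)[\partial K']$ is certain for $E(K')$, for every branch $K'$ of $S$.

In that case, in every repair of $E(S)$, each answer from $O$ extends together with $\gamma$ to an answer of $E(S)$.

**Lemma 5.3.**

1. *An assignment on $\partial K$ is certain for $E(K)$ if and only if it has an extension to $X(K)$ that satisfies the loose arcs and whose restriction to $B(S)$ is certain for $E(S)$, for every pivot $S$ of $K$.*
2. *An assignment $\gamma$ on $B(S)$ is certain for $E(S)$ if and only if $(O,\gamma)$ is good for some or-set $O$.*

*Proof.* (1) Apply Lemma 2.1 with $U=K$ and $X=X(K)$. Once $X(K)$ is assigned, the loose arcs and the sets $E(S)$ share no arc and no unassigned vertex.

(2) Sufficiency follows from Theorem 4.1(1). Conversely, suppose that $\gamma$ is certain but every or-set $O$ has a failing option $o_O$. Restrict the links inside $S$ to a repair whose answers are exactly the assignments $o_O[S]$. Then $\gamma$ remains certain.

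Every other choice arc $e$ of $E(S)$ has $A(e)\subseteq A(S)\setminus S$. By Lemma 2.1 with $U=A(S)$ and $X=S\cap A(S)$, some extension of $\gamma$ to $S$ is certain. On $S$ it equals some $o_O[S]$, so $o_O$ agrees with $\gamma$.

Now repair the forest arcs according to $o_O$. Either a check arc fails, or some branch has a repair with no matching answer. Both cases contradict certainty. ∎

An answer $t$ of the whole instance graph is *solid* if, for every pivot $S$, the assignment $t[S]$ belongs to an or-set $O$ such that $(O,t[B(S)])$ is good.

**Lemma 5.4.**

1. *If $Q$ is certain, there is a solid answer.*
2. *Let $t$ be solid, let $S$ be a pivot, and let $o$ be an option of the or-set of $t[S]$. Then some solid answer extends $o$ and agrees with $t$ outside $A(S)$.*

*Proof.* Every certain assignment on $\partial K$ extends to an answer of $E(K)$ that satisfies the solidity condition at all pivots contained in $K$. To see this, apply both parts of Lemma 5.3, pick an option for each pivot of $K$, and recurse into the branches. Taking $K=V$ proves (1).

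For (2), replace $t$ on $Z(S)$ by $o$, and on each branch of $S$ by such an extension. If $S'\ne S$ is a pivot outside these branches, then $S'\cup B(S')$ avoids $A(S)$ by Lemmas 5.1 and 5.2. So its condition is unaffected. ∎

### 5.3 Guards

We now show that solid answers obey functional dependencies that the input need not obey.

A *rooting* $\rho$ selects a variable $\rho(S)\in S$ for every pivot $S$. For a choice arc $e$ inside $Z(S)$, let $e^\rho$ be the set reachable from $\rho(S)$ in $G-e$. Let $A^\rho(e)$ be the component of $G-e^\rho$ that contains the head of $e$. We have $e^+\subseteq e^\rho$ and $A^\rho(e)\subseteq A(e)\subseteq A(S)$, and only $e$ enters $A^\rho(e)$.

The arc $e$ *owns* a vertex $b$ if $g(e)$ reaches $b$ but $b\notin e^\rho$. Define

$$Y_b=\{v : \text{some path from $v$ to $b$ uses no owner of } b\},\qquad \mathrm{bag}(v)=\{b: v\in Y_b\}.$$

These sets depend on $\rho$. Both ends of a plain arc lie in the bag of its tail. Hence both ends of any arc lie in a common bag.

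**Lemma 5.5.** *For every rooting, the following hold.*

1. *If $b$ has no owner, then $Y_b$ is the free set of all vertices that reach $b$. Otherwise $Y_b$ is a carrier, and $Y_b\subseteq A^\rho(e)$ for every owner $e$ of $b$.*
2. *A branch $K$ and the sets $Y_b$ of the owned vertices $b\in\partial K$, suitably ordered, form a fan.*
3. *For a region $K$, the vertices of $X(K)$ and the roots of its pivots have no owner. In particular, the owned vertices of $B(S)$ lie in $\partial K$ for every pivot $S$ of $K$.*
4. *If $b\notin A(S)$, then the owners of $b$ and the set $Y_b$ do not depend on $\rho(S)$.*

*Proof.* We first show that

$$g(f)\in A^\rho(e)\ \Longrightarrow\ A^\rho(f)\subsetneq A^\rho(e).\tag{$*$}$$

Let $e$ lie inside $Z(S)$. Then $f$ lies inside $Z(S)$ or in a branch of $S$. In both cases $\rho(S)\notin A^\rho(f)$. Since $g(f)\notin e^\rho$, the set $A^\rho(f)$ avoids $e^\rho$. It is connected and adjacent to $g(f)$, but does not contain $g(f)$. This proves $(*)$.

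(1) The first claim is immediate. Let $e$ own $b$. The set $Y_b$ is connected and avoids $e^\rho$. A simple path from $g(e)$ to $b$ starts with $e$ and afterwards avoids $e^\rho$. Hence $Y_b\subseteq A^\rho(e)$.

This path enters $Y_b$, and every arc that enters $Y_b$ is an owner. If two distinct owners $e,f$ entered $Y_b$, then $g(f)\in A^\rho(e)$ and $g(e)\in A^\rho(f)$, contradicting $(*)$.

(2) Every $b\in\partial K$ is the head of a plain arc from $K$, so $Y_b$ intersects $K$. By Lemma 5.2, the gates of its owners lie outside $K$. Order the carriers by decreasing $|A^\rho(e)|$, where $e$ is the entering arc, and apply $(*)$.

(3) An owner $e$ of $b\in K$ lies in $K$ and has $b\in A(e)$. This excludes $b\in X(K)$. If $b=\rho(S)$, the maximality of $S$ forces $e$ to lie in $S$. But then $b\in e^\rho$.

(4) Arcs inside $Z(S)$ own only vertices of $A(S)$. ∎

A *type vector* $\tau$ selects a type of pieces for every pivot, and so determines a rooting. Let $I^\tau$ be the instance graph in which the links inside each pivot are restricted to pieces of the selected type. A solid answer *has type* $\tau$ if it lies in $I^\tau$. Every solid answer has at least one type.

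**Lemma 5.6.** *Let $t$ be a solid answer of type $\tau$. Let $P$ be a simple path from $v$ to $b$ that uses no owner of $b$ under the rooting $\rho$ of $\tau$. Then every walk in $I^\tau$ that starts at $t[v]$ and follows all of $P$ ends at $t[b]$.*

*Proof.* We use induction on the length of $P$. If the first arc is plain, the walk follows $t$ on it.

Suppose that the first arc is a choice arc $e$ inside $Z(S)$. Since $e$ does not own $b$, we have $b\in e^\rho$. Let $P'$ be the part of $P$ up to the first vertex $z\ne v$ in $e^\rho$. Its interior lies in $A^\rho(e)$, so its arcs belong to $E(S)$. It suffices to show that the walk reaches $t[z]$.

Let $J$ be the piece of the selected type that contains $t[S]$. Choose a repair of $E(S)$ that contains the links of the walk on $P'$ and the links of $t$ on all other arcs. On the arcs inside $S$, let all values of $J$ keep links of $J$.

This repair contains an answer of $J$. Since $t$ is solid, that answer extends to an answer $t'$ of $E(S)$ that agrees with $t$ on $B(S)$. It also agrees with $t$ on $\rho(S)$, which has only one value in $J$.

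No arc of $P'$ other than $e$ starts in $e^\rho$. By induction on the distance from $\rho(S)$ in $G-e$, the answers $t$ and $t'$ therefore agree on $e^\rho\cap(A(S)\cup B(S))$. This set contains $v$ and $z$. Hence $t'$ follows the walk along $P'$, and the walk reaches $t'[z]=t[z]$. ∎

For each $\tau$ and each pair $v\in Y_b$, fix such a path. A backward pass along it computes, for every value $a$ of $v$, the end $\varphi^\tau_{v,b}(a)$ of one complete walk from $a$, if there is one.

For $W\subseteq V$, the *guard* $\Gamma(v,W)$ is the set of all fully defined tuples $(\varphi^\tau_{v,b}(a))_{b\in W}$. Here $a$ ranges over the values of $v$, and $\tau$ over the type vectors under which $W\subseteq\mathrm{bag}(v)$. Guards have size $O(N)$ and can be computed in time $\tilde O(N)$. By Lemma 5.6:

> **(G)** If a solid answer $t$ has a type under which $W\subseteq\mathrm{bag}(v)$, then $t[W]\in\Gamma(v,W)$.

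Given a rooting, the *guard of $v$ on $U$* is $\Gamma(v,\mathrm{bag}(v)\cap U)$.

### 5.4 The Recursive Algorithm

For a region $K$ and a rooting $\rho$, let $D_\rho(K)$ be the set of owned vertices of $\partial K$. Let $\Gamma_\rho(K)$ be the join of the guards of all vertices on $D_\rho(K)$. By Lemma 5.5(2) and linear programming duality, this join has a fractional edge cover of weight at most $w$. By (F2), it has $O(N^w)$ tuples and can be listed in time $\tilde O(N^w+N)$.

The algorithm computes a table $\mathrm{Tab}(K)$ of assignments on $\partial K$ for every region, innermost regions first. It accepts if $\mathrm{Tab}(V)$ contains the empty assignment.

The conditions for a good pair at a pivot $S$ are expressed as *tests*. A test consists of a vertex set $W$ and a relation on $W$. There are three kinds:

- for $v\in S\cap B(S)$, the set $\{v\}$ with all its values;
- for a check arc, its two ends with its links;
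- for a branch $K'$, the set $\partial K'$ with $\mathrm{Tab}(K')$.

Let $\alpha$ be an assignment on $W\cap B(S)$. An option $o$ *passes* the test at $\alpha$ if it agrees with $\alpha$ and $(o\cup\alpha)[W]$ is in the relation.

**Procedure Pivot($S$).** For every test $W$, every rooting $\rho$, and every type $\sigma$ of pieces of $S$ with root $\rho(S)$, do the following.

1. For the test of a branch $K'$, put $D=D_\rho(K')$ and let $\beta$ range over $\Gamma_\rho(K')$. For the other tests, $D$ and $\beta$ are empty. Put $U=Z(S)\cup(W\setminus D)$.
2. For each $\beta$, count, grouped by piece $J$ of type $\sigma$ and by $\alpha$, the options $o$ of $J$ that pass at $\alpha$. Count only those for which $o\cup\alpha$ extends $\beta$ and satisfies the guards on $U$ of the vertices of $Z(S)$.
3. Sum the counts over $\beta$. *Mark* $(J,\alpha)$ if the sum equals the number of all options of $J$.

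Finally, *approve* $(O,\alpha)$ for the test if $(J,\alpha)$ is marked for every piece $J$ of $O$.

**Procedure Region($K$).** For every rooting $\rho$ and every $\beta\in\Gamma_\rho(K)$, do the following.

1. Let $U$ consist of $X(K)$, the roots of the pivots of $K$, and $\partial K\setminus D_\rho(K)$.
2. Consider the assignments on $U$ that satisfy the guards on $U$ of all atoms and, together with $\beta$, two conditions:
   - all loose arcs hold;
   - for every pivot $S$ of $K$, the value of $\rho(S)$ lies in the subgraph of an or-set that is approved for every test at the assigned values of $B(S)$.
3. Add the projections of these assignments on $\partial K\setminus D_\rho(K)$, extended by $\beta$, to $\mathrm{Tab}(K)$.

**Lemma 5.7.** *Every entry of $\mathrm{Tab}(K)$ is certain for $E(K)$, and $t[\partial K]\in\mathrm{Tab}(K)$ for every solid answer $t$.*

*Proof.* We use induction from the inside out. For fixed $\alpha$, $\rho$ and $\sigma$, each option is counted at most once. So if $(O,\alpha)$ is approved, then all options of $O$ pass at $\alpha$. An or-set that is approved for all tests at $\gamma$ thus forms a good pair with $\gamma$. The first claim follows from Lemma 5.3.

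Let $t$ be solid, of a type with rooting $\rho$. Let $S$ be a pivot of $K$ and $O$ the or-set of $t[S]$. Take a piece $J$ of $O$, of type $\sigma$. Let $\rho'$ be $\rho$ with the root of $S$ changed to that of $J$.

By Lemma 5.4(2), every option of $J$ extends to a solid answer $t'$ that agrees with $t$ outside $A(S)$. This answer has a type whose rooting differs from $\rho'$ only inside the branches of $S$. By Lemma 5.5(4), the difference does not affect the sets $Y_b$ with $b\in S^+$.

By (G), $t'$ therefore satisfies all guards that Pivot($S$) uses for $\rho'$, including those that define the range of $\beta$. It passes every test, by induction in the case of branches. So all options of $J$ are counted, and $(J,t[W\cap B(S)])$ is marked for every test $W$.

Thus $O$ is approved for all tests at $t[B(S)]$. By (G), Region($K$) finds $t[U]$ for the rooting $\rho$ and $\beta=t[D_\rho(K)]$. ∎

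Together with Lemma 5.4(1), this shows that the algorithm is correct.

*Proof of Theorem 3.4(1).* There are $O(N^w)$ choices of $\beta$ in total, so it suffices to spend time $\tilde O(N^p)$ on each.

*Pivot($S$).* Let $x=\rho(S)$. Extend the fixed forest by a spanning out-tree of $S$ from $x$. This gives an out-tree on $Z(S)$. By the last paragraph of Section 4, the options of the pieces of type $\sigma$ are the solutions of this tree, using the links of these pieces inside $S$. In particular, (F1) counts all options of each piece.

For $b\in U$, the set $Y_b\cap Z(S)$ is a subtree of the out-tree. Indeed, at most one arc enters $Y_b$, and if this is a tree arc $e$, then $x\notin Y_b$ because $Y_b\subseteq A^\rho(e)$. So the guards in Step 2 form an acyclic join.

The ends of each tree arc lie in the bag of one of them. The set $W\setminus D$ also lies in the bag of a vertex of $Z(S)$. For a check arc this vertex is its tail. For the other tests it is $x$, which reaches the unowned vertices of $W$.

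Moreover, $\mathrm{bag}(x)$ contains $(W\setminus D)\cap B(S)$. For a check arc, this holds because tree arcs own no vertex of $B(S)$. The value of $x$ identifies the piece.

All conditions are therefore selections on single relations, and the counts are grouped by attributes of one relation. By (F1), all nonzero counts are found in time $\tilde O(N)$.

*Region($K$).* By Lemma 5.5(3), no vertex of $U$ is owned. So $\mathrm{bag}(v)\cap U=v^+\cap U$ for every vertex $v$. Once $\beta$ is fixed, each condition of Step 2 concerns the bag of a single atom. We apply it, by table lookups, to the guard of that atom. This leaves, for each atom $R$, a relation $F_R$ on $R^+\cap U$ of size $O(N)$.

Build an instance of $Q$ in which each tuple $s\in F_R$ gives an $R$-fact, with the constant $s[y^+\cap U]$ in the position of the variable $y$. If $y$ is the key of $R$, then $y^+=R^+$, so this instance is consistent. The vertices that reach any given $b\in U$ form a connected set. Hence the answers of this instance are exactly the images of the solutions of the join of the relations $F_R$.

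We purify the instance. If $K=V$, we only need to know whether the result is empty. If $K$ is a branch of $S_0$, then $\rho(S_0)^+\cap U=\partial K\setminus D_\rho(K)$. So the required projections are the surviving constants of the variable $\rho(S_0)$. ∎

### 5.5 Acyclic Queries without Relays

Without relays we can save a factor $N$, by leaving one bag of the boundary unfixed.

**Lemma 5.8.** *Suppose that $Q$ has no relay. Fix a rooting and a pivot $S$ with root $x$.*

1. *$Y_x$ intersects $Y_b$ for every $b\in B(S)$.*
2. *If $K'$ is a branch of $S$, $b,b'\in\partial K'$ and $b'$ has no owner, then $Y_b$ intersects $Y_{b'}$.*

*Proof.* Note that $Y_x\subseteq Y_b$ for every unowned $b\in S^+$.

(1) Let $S$ be a pivot of $K$. We may assume that $b$ is owned, so $b\in\partial K$. Then $b$ is adjacent to $A(e)\subseteq K$ for some choice arc $e$ of $S$. The connecting arc is plain and points to $b$, so $A(e)$ intersects $Y_b$.

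The set $Y_x\subseteq K$ is free and contains $g(e)$, and $g(Y_b)\notin K$. If $Y_x$ and $Y_b$ were disjoint, then $(Y_x,A(e),Y_b)$ would be a relay.

(2) The claim follows from (1) if $b\in B(S)$, and it is clear if $x\in Y_b$. Otherwise $b\in Z(S)$, and a path from $x$ to $b$ within $Z(S)$ enters $Y_b$ by an owner $e$. If $g(e)$ reaches $b'$, then so does the head of $e$, which therefore lies in $Y_b\cap Y_{b'}$.

Suppose that $g(e)$ does not reach $b'$. Then the connected set $K'\cup Y_{b'}$ avoids $e^+$. It intersects $Y_b\subseteq A(e)$, so it is contained in $A(e)$. This gives $S\subseteq A(e)$, which is impossible because the SCC of $e$ is $S$ or lies below $S$. ∎

*Proof of Theorem 3.4(2).* Let $k=\max(1,w)$. For a branch $K$, Lemmas 5.5(2) and 5.8(2) show that at most $k$ of the sets $Y_b$, $b\in\partial K$, are pairwise disjoint. By (F3), $\partial K$ is covered by the bags of $k$ atoms $R_1,\dots,R_k$. We choose these atoms as a function of those sets.

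We make two changes to the algorithm. First, we redefine $D_\rho(K)=\partial K\setminus\mathrm{bag}(R_1)$, so that $\Gamma_\rho(K)$ has $O(N^{k-1})$ tuples. Second, Pivot uses the guards of all atoms, as Region does. The proof of Lemma 5.7 is unchanged.

The atoms of each $Y_b$ form a subtree of the join tree of $Q$. So both procedures now work with acyclic joins. It remains to check that each condition and each output lies in one bag once $\beta$ is fixed. By (F3), a set of vertices lies in one bag whenever their sets $Y_b$ intersect pairwise.

In Pivot($S$), the set $W\setminus D$ lies in one bag by construction. By Lemma 5.8(1), so does the grouping set $\{\rho(S)\}\cup((W\setminus D)\cap B(S))$.

In Region($K$), the output lies in $\mathrm{bag}(R_1)$. The condition of a pivot $S$ concerns $\{\rho(S)\}\cup(B(S)\setminus D_\rho(K))$. The owned vertices of this set lie in $\mathrm{bag}(R_1)$ by Lemma 5.5(3), and their sets $Y_b$ intersect $Y_{\rho(S)}$. The sets of its unowned vertices contain $Y_{\rho(S)}$. So it also lies in one bag.

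By (F1), each $\beta$ costs time $\tilde O(N)$, for a total of $\tilde O(N^k)$. ∎

## 6 The Hard Cases

We prove parts (3) and (4) of Theorem 3.4 with a common construction.

**Instance Construction.** Take a family of free sets and carriers, each with at least two vertices. Give each of them a *coordinate* with a finite domain. The *label* of a vertex is the set of coordinates of the sets that contain it.

A *point* $\omega$ assigns a value to each coordinate. It gives every variable the restriction of $\omega$ to its label as a constant, and so gives every atom a fact. We start with the facts of all points and then delete some. The construction has three properties.

- The label of an atom is the union of the labels of its variables, because our sets are connected and no plain arc enters them. So its facts correspond to tuples over its label.
- Facts with the same key differ only in the coordinates of carriers that are entered by the key arc of their atom. Relations whose key arc enters no carrier are consistent.
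- By connectivity, the answers correspond to the points all of whose facts are present.

*Proof of Theorem 3.4(3).* Take a fan $(K;Y_1,\dots,Y_m)$ of weight $w>1$, with optimal weights $\lambda_i$. The set $K$ has at least two vertices, since otherwise all carriers would share a vertex. The head of the arc entering $Y_i$ lies outside $K$, because its gate does. So $Y_i$ also has at least two vertices.

Choose an atom $R_i\in K\cap Y_i$ for each $i$. It is not the head of an entering arc, so its relation is consistent.

Given a CNF formula with $n$ variables and $M$ clauses, split the variables into $m$ groups, where group $i$ has at most $\lambda_in/w+1$ variables. The coordinate $y_i$ of $Y_i$ ranges over the assignments to group $i$. The coordinate $s$ of $K$ ranges over the clauses. From $R_i$, delete the facts in which $y_i$ satisfies $s$. The constraints on the weights give $N=O(2^{n/w}M)$.

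The label of $g(Y_i)$ contains only coordinates $y_j$ with $j<i$. So a repair determines values $y_1,\dots,y_m$ one after another, and every sequence of values arises from some repair. The repair has an answer if and only if some clause is satisfied by none of the $y_i$.

Thus $Q$ is certain if and only if the formula is unsatisfiable. We may assume $\varepsilon\le w-1$. Time $O(N^{w-\varepsilon})$ would then decide satisfiability in time $2^{(1-\varepsilon/w)n}(nM)^{O(1)}$. ∎

*Proof of Theorem 3.4(4).* Consider two lists of $n$ subsets of a universe of size $d=c\log n$.

Suppose first that a fan has two disjoint carriers. Use the preceding construction with only these two. Let $y_1,y_2$ range over the two lists and $s$ over the universe. Keep the facts of $R_i$ with $s\in y_i$. Then $N=O(nd)$, and $Q$ is certain if and only if there is no disjoint pair. This is a reduction from Orthogonal Vectors.

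Now let $(K,A,Y)$ be a relay. Let $R$ and $T$ be the heads of the arcs entering $A$ and $Y$, and choose an atom $R'\in A\cap Y$. Since $g(A)\in K$, we have $R\in K$ and so $R\notin Y$. Since $g(Y)\notin A$ and $T\ne R$, we have $T\notin A$. So $R,T,R'$ are distinct, and each of the three sets has at least two vertices.

Let the coordinate $y$ of $Y$ range over the first list, the coordinate $x$ of $K$ over the second list, and the coordinate $s$ of $A$ over the universe. We may assume that all sets in the second list are nonempty. Keep the facts of $R$ with $s\in x$ and the facts of $R'$ with $s\notin y$. No label contains both $x$ and $y$, so $N=O(nd)$.

The label of $g(Y)$ is empty and that of $g(A)$ is $\{x\}$. A repair therefore chooses one set $y$, and an element $s_x\in x$ for every $x$. It has no answer if and only if $s_x\in y$ for all $x$. So $Q$ fails to be certain exactly when some $y$ meets every $x$. This is a reduction from Hitting Set. ∎

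## 7 Related Work

Consistent query answering was introduced by Arenas, Bertossi and Chomicki [4]. Our starting point is the dichotomy of Koutris and Suciu [15]. Splittability, consistent relations and the existence of the or-sets in Theorem 4.1(1) are theirs. Long cycles as the obstruction for cycle queries appear in [15, 19]. Lemma 2.1 follows Koutris and Wijsen [16], who proved the dichotomy for arbitrary primary keys. They later placed the tractable side in logarithmic space [17], by a cycle analysis that also separates a bounded-length case from a global one. Figueira et al. [11] gave a single fixpoint algorithm for all tractable self-join-free queries. The dependencies of Lemma 5.6 play the role of the f-closure in [15] and of saturation in [13, 16].

Two papers are closest to our question. Fan et al. [10] solve acyclic queries with a pair-pruning join tree in linear time. They allow composite keys, but their condition is only sufficient and implies first-order rewritability. Hannula [13] studies combined complexity for unary keys and acyclic attack graphs. Using guards of a related kind, he obtains polynomial time when a bounded number of variables determines all others, and he proves parameterized hardness in that number. Our bounds concern each individual query, and include cyclic attack graphs.

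Depth-first search was used to find long directed cycles by Gabow and Nie [12], and the colouring technique is that of Alon, Yuster and Zwick [3]. The choice width resembles the quantified star size of Durand and Mengel [8]. Evaluating each test separately corresponds to distributing universal quantifiers over conjunctions, as in Chen and Dalmau [6]. Our reductions combine the labelling method of [15] with the splitting of a formula due to Williams [20]. They are related to the embeddings used for ordinary query evaluation [9], also under functional dependencies [7].

## 8 Conclusion

For splittable simple-key queries, the choice width bounds from above the overhead caused by inconsistency, and under SETH it bounds the exponent from below. For acyclic queries we obtained a conditional classification of near-linear time, and the exact exponent in the absence of relays.

Three questions remain open. For acyclic queries with a relay and $w\ge2$, we only locate the exponent in $[w,w+1]$. For cyclic queries, we do not characterize near-linear time. Finally, we do not classify queries with composite keys, where Appendix A shows that the answer must take a different form.

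## References

1. A. Abboud, V. Vassilevska Williams and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. *SODA*, 2016.
2. M. Abo Khamis, H. Q. Ngo and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.
3. N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
4. M. Arenas, L. Bertossi and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
5. A. Atserias, M. Grohe and D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.
6. H. Chen and V. Dalmau. Decomposing quantified conjunctive (or disjunctive) formulas. *LICS*, 2012.
7. K. Deeds, T. C. Merkl, D. Paul-Pena, C. Seshadhri and V. Surianarayanan. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381, 2026.
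8. A. Durand and S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *ICDT*, 2013.
9. A. Z. Fan, P. Koutris and H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. *ICALP*, 2023.
10. Z. Fan, P. Koutris, X. Ouyang and J. Wijsen. LinCQA: Faster consistent query answering with linear time guarantees. *SIGMOD*, 2023. arXiv:2208.12339.
11. D. Figueira, A. Padmanabha, L. Segoufin and C. Sirangelo. A simple algorithm for consistent query answering under primary keys. *ICDT*, 2023. arXiv:2301.08482.
12. H. N. Gabow and S. Nie. Finding a long directed cycle. *ACM Trans. Algorithms*, 2008.
13. M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.
14. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
15. P. Koutris and D. Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. *ICDT*, 2014. arXiv:1212.6636.
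16. P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.*, 2017.
17. P. Koutris and J. Wijsen. Consistent query answering for primary keys in logspace. *ICDT*, 2019. arXiv:1810.03386.
18. H. Q. Ngo, E. Porat, C. Ré and A. Rudra. Worst-case optimal join algorithms. *PODS*, 2012.
19. J. Wijsen. Charting the tractability frontier of certain conjunctive query answering. *PODS*, 2013.
20. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.
21. M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

## A Composite Keys

With composite keys, acyclic queries can have exponents arbitrarily close to one without being near-linear.

**Proposition A.1.** *For every $m\ge2$ there is an acyclic self-join-free query, with composite keys and some relations declared consistent, for which certainty can be decided in time $\tilde O(N^{1+1/m})$. Under SETH, it cannot be decided in time $O(N^{1+1/m-\varepsilon})$ for any $\varepsilon>0$.*

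*Proof.* The query has the atoms

$$T_i(\underline u,y_i)\ \ (0\le i\le m),\qquad R^c(\underline{u,y_1,\dots,y_m},x,b),\qquad R_i^c(\underline{u,x,y_i},b)\ \ (1\le i\le m),$$

$$W(\underline{u,x,b,s}),\qquad W'(\underline{u,x,y_0,s}).$$

The path $R,W,W',T_0$, with all other atoms attached to $R$, is a join tree.

*Upper bound.* Every key contains $u$, so the query is certain if and only if it is certain for one value of $u$. Fix such a value, and let $B_i$ be the set of values of $y_i$ in its $T_i$-facts. All $B_i$ must be nonempty, and every tuple of $B_1\times\dots\times B_m$ must extend to facts of $R$ and of all $R_i$. We check this by counting.

If the check succeeds, then $\prod_{i\ge1}|B_i|\le N$. Let $P$ be the set of pairs $(x,b)$ in these extensions. By the keys of the $R_i$, each $x$ occurs in at most $\min_{i\ge1}|B_i|\le N^{1/m}$ pairs.

It remains to check that every $(x,b,y_0)\in P\times B_0$ has a witness $s$. We join $W'$ with $P$, filter by $W$ and $B_0$, and count the distinct triples. Over all values of $u$, this takes time $\tilde O(N^{1+1/m})$.

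*Lower bound.* Split the $n$ variables of a CNF formula with $M$ clauses into $m+1$ groups of equal size, after padding. Let $u$ have one value, and let $y_i$ range over the assignments to group $i$. Define $R$ and the $R_i$ by

$$x=(y_1\oplus y_2,\dots,y_1\oplus y_m),\qquad b=y_1.$$

All declared keys hold, and $(x,b)$ determines $y_1,\dots,y_m$. Let $s$ range over the clauses. Put a tuple in $W$ if none of $y_1,\dots,y_m$ satisfies $s$, and in $W'$ if $y_0$ does not satisfy $s$.

The query is certain if and only if the formula is unsatisfiable. Since $N=O(2^{nm/(m+1)}M)$, the lower bound follows. ∎
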